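# MARCINKIEWICZ LAWS FOR THE BOUNDED LIPSCHITZ NORM AT THE CRITICAL EXPONENT: THE CASE OF $m$-DIMENSIONAL LAWS IN EUCLIDEAN SPACE, $m>2$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $P$ be a probability on $\mathbf R^d$ whose lower and upper $m$-dimensional densities are positive and finite a.e., with $m>2$, and let $p=m/(m-1)$. We determine the Lorentz spaces $L_{p,q}$ of symmetric multipliers for which $\sum_{i\le n}\xi_i\delta_{X_i}$ is a.s. $O(n^{1/p})$ in the dual bounded Lipschitz norm, once a set of arbitrarily small probability is discarded. The answer depends only on the number of independent directions along which Lipschitz functions are differentiable $P$-a.e., and there are four cases. The necessary condition $E|\xi|^p<\infty$ is sufficient exactly when there are at least three directions. For $m=3$ this characterizes rectifiability. A central limit theorem with Radon infinitely divisible limits is also obtained.

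## 1. Introduction.

Let $\mathcal F$ be the class of functions on $\mathbf R^d$ with $|f|\le1$ and Lipschitz constant at most $1$, and write $\|\sigma\|=\sup_{f\in\mathcal F}|\int f\,d\sigma|$. Andersen, Giné and Zinn (1988) proved limit theorems with norming $n^{1/p}$, $p<2$, under bracketing conditions. They observed that these conditions did not give the best result for $\mathcal F$, and found the exact Marcinkiewicz law on the line by a separate argument. For weighted empirical distribution functions they showed that the strong law is equivalent to a $p$th moment condition.

This paper asks when a $p$th moment suffices for weighted sums indexed by $\mathcal F$, at the exponent where the bracketing integral starts to diverge. Throughout, $m>2$ is real and $p=m/(m-1)\in(1,2)$. We call $P$ *$m$-dimensional* if

$$0<\liminf_{r\to0}r^{-m}P(B(x,r))\le\limsup_{r\to0}r^{-m}P(B(x,r))<\infty\qquad P\text{-a.e.}\tag{1.1}$$

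Let $X_i$ be i.i.d. with law $P$, and let $\xi_i$ be i.i.d. copies of a symmetric real variable $\xi$, independent of the $X_i$. For a Borel set $K$ put

$$S_n=S_n(K,\xi)=\sum_{i=1}^n\xi_iI_K(X_i)\delta_{X_i}.$$

When the bounds (1.1) hold uniformly on $K$, $P(K)>0$ and $\xi=\pm1$, the norm $\|S_n\|$ has order $n^{1/p}$ (Dudley (1969); see Weed and Bach (2019) and Boedihardjo (2025) for later developments). The multiplier inequality extends the upper bound to $\xi\in L_{p,1}$ (Giné and Zinn (1984), Han and Wellner (2019)). In the other direction, an almost sure bound forces $\xi\in L_p=L_{p,p}$.

We locate the boundary between these two conditions in the Lorentz scale. It is not determined by entropy or by the masses of balls. Let $V(P,x)$ be the largest subspace along which Lipschitz functions are differentiable $P$-a.e., as constructed by Alberti and Marchese (2016), and let $v$ be the essential infimum of its dimension. Call $q\in[1,\infty)$ *admissible for $v$* according to this table:

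| $v$ | $0$ | $1$ | $2$ | $\ge3$ |
|---|---|---|---|---|
| admissible $q$ | $q=1$ | $q\le \dfrac{2m}{2m-1}$ | $q<p$ | $q\le p$ |

Our main result, Theorem 5.3, says that for $m$-dimensional $P$ the following holds if and only if $q$ is admissible: there are sets $K$ of probability arbitrarily close to one such that $\|S_n\|=O(n^{1/p})$ a.s. for all symmetric $\xi\in L_{p,q}$. The exceptional set cannot in general be omitted (Remark 6.4). The number three enters for the same reason as in Pólya's theorem on random walks.

The closest earlier results known to us concern the Gaussian endpoint, which is not treated here. There the power of the logarithm differs between the square (Ajtai, Komlós and Tusnády (1984)) and a Cantor set (Kloeckner (2018)). Several of our tools also come from earlier work:

- The use of a quadratic form that is bounded on $\mathcal F$ follows the ellipsoid method of Talagrand (1994).
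- The spreading of mass in §3 is modelled on the flows of finite energy of Lyons (1983).
- Adding random bumps until the gradient becomes too large is the idea of Ajtai, Komlós and Tusnády. See Armegioiu et al. (2026) for a sharp form on the flat torus.

In §2 we reduce the law of large numbers to an inequality and collect what is needed about $V$. §3 contains the basic estimate, a trace bound for measures carried by families of curves. Sufficiency is proved in §4 and necessity in §5. §6 gives the characterization of rectifiability, the central limit theorem and examples.

We write $\lesssim$ for inequality up to a constant. The constant may depend on the dimensions, the exponents and the measure under consideration, but not on $n$, $\xi$, a scale or a test function. A *dyadic* number is one of $1,\frac12,\frac14,\dots$. The $\varepsilon_i$ are Rademacher variables, independent of everything else. We use the Lorentz quasinorm

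$$\|\xi\|_{p,q}=\Big(\sum_{k\in\mathbf Z}\big(2^k\Pr\{|\xi|>2^k\}^{1/p}\big)^q\Big)^{1/q},$$

which is equivalent to a complete norm.

We recall two inequalities for independent symmetric random vectors $Y_i$, due respectively to de Acosta (1981) and Hoffmann-Jørgensen (see Ledoux and Talagrand (1991, Chapter 6)):

$$\operatorname{Var}\Big\|\sum Y_i\Big\|\le4\sum E\|Y_i\|^2,\tag{1.2}$$

$$E\Big\|\sum Y_i\Big\|\lesssim E\max\|Y_i\|+t\qquad\text{if }\Pr\Big\{\Big\|\sum Y_i\Big\|>t\Big\}\le\tfrac1{24}.\tag{1.3}$$

Deleting terms from a symmetric sum, by a rule independent of the signs, does not increase its expected norm.

## 2. Reduction to an inequality, and the directions of a measure.

**2.1. DEFINITION.** We write $K\in\mathrm{ML}(P,q)$ if $\sup_nn^{-1/p}\|S_n(K,\xi)\|<\infty$ a.s. for every symmetric $\xi\in L_{p,q}$.

**2.2. PROPOSITION.** *If $q>p$ and $P(K)>0$, then $K\notin\mathrm{ML}(P,q)$. If $1\le q\le p$, then $K\in\mathrm{ML}(P,q)$ if and only if there is $C<\infty$ such that, for all $n$ and all symmetric $\xi$,*

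$$E\|S_n(K,\xi)\|\le Cn^{1/p}\|\xi\|_{p,q}.\tag{2.1}$$

PROOF. If $q>p$, take $\xi\in L_{p,q}\setminus L_p$. By the Borel–Cantelli lemma, $n^{-1/p}\|S_n-S_{n-1}\|$ is a.s. unbounded.

Now let $q\le p$, so that $L_{p,q}\subset L_p$, and assume (2.1). Let $T_k$ be $S_{2^k}$ without the terms for which $|\xi_i|>2^{k/p}$. Then $\sum_k\Pr\{T_k\ne S_{2^k}\}<\infty$ and $E\|T_k\|\le C2^{k/p}\|\xi\|_{p,q}$. Since $p<2$, (1.2) gives

$$\sum_k2^{-2k/p}\operatorname{Var}\|T_k\|\lesssim\sum_k2^{k-2k/p}E\xi^2I_{[|\xi|\le2^{k/p}]}\lesssim E|\xi|^p.$$

The inequalities of Chebyshev and Lévy and the Borel–Cantelli lemma yield the almost sure bound.

Conversely, let $K\in\mathrm{ML}(P,q)$. Write $\xi_i=\varepsilon_i\varphi(U_i)$ with $U_i$ i.i.d. uniform on $[0,1]$. The maps $\varphi\mapsto n^{-1/p}E\|S_n\|$ are continuous seminorms on $L_{p,q}[0,1]$. They are pointwise bounded, by (1.3) and the estimate $E\max_{i\le n}|\xi_i|\le(nE|\xi|^p)^{1/p}$. The uniform boundedness principle gives (2.1). $\square$

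Alberti and Marchese (2016) associate with every finite Borel measure $\mu$ on $\mathbf R^d$ a Borel field of subspaces $V(\mu,x)$, its *decomposability bundle*. We use the following properties (loc. cit., Theorem 1.1 and §§2, 5, 6).

- **(A)** Every Lipschitz function is differentiable along $V(\mu,x)$ at $\mu$-a.e. $x$. Some Lipschitz function has, at $\mu$-a.e. $x$, no derivative in any direction outside $V(\mu,x)$.
- **(B)** If $\mu'\ll\mu$, then $V(\mu',x)=V(\mu,x)$ $\mu'$-a.e.
- **(C)** If $T$ is a finite $\mathbf R^d$-valued measure whose divergence is a finite measure, then the density with respect to $\mu$ of the absolutely continuous part of $T$ belongs to $V(\mu,x)$ $\mu$-a.e.
- **(D)** Let $\tau$ be a Borel field of unit vectors with $\tau(x)\in V(\mu,x)$ $\mu$-a.e., and let $\mu(A)>0$. Then there is a $C^1$ curve on which the points of $A$ where the curve is tangent to $\tau$ form a set of positive length.

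**2.3. DEFINITION.** A finite measure $\mu$ is *$(v,\theta)$-fibred* if there are orthonormal vectors $e_1,\dots,e_v$ such that, for each $j\le v$,

$$\int\varphi\,d\mu=\int\!\!\int_{J_j}\varphi(\gamma(s))\,\rho_j(\gamma(s))\,ds\,d\eta_j(\gamma)\qquad\text{for all Borel }\varphi\ge0.\tag{2.2}$$

Here $J_j$ is an interval of length one and $\rho_j\ge0$ is a bounded Borel function. The measure $\eta_j$ is a probability on the Lipschitz curves $\gamma:J_j\to\mathbf R^d$ with $\langle\gamma(s),e_j\rangle=s$ and $|\gamma'-e_j|\le\theta$ a.e.

Restrictions of fibred measures are fibred. For $v=0$ the condition is empty.

**2.4. LEMMA.** *Let $\dim V(P,x)\ge v$ $P$-a.e. and $0<\theta\le\frac12$. Then $P$ is carried by countably many disjoint Borel sets on each of which it is $(v,\theta)$-fibred.*

PROOF. Use a countable dense family of orthonormal $v$-tuples. This reduces the problem to $\mu=P|_A$, where $\operatorname{diam}A<1$ and the normalized projection $\tau_j(x)$ of $e_j$ on $V(P,x)$ satisfies $|\tau_j-e_j|\le\theta/4$ on $A$.

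Fix $j$, and let $J_j$ contain $\langle A,e_j\rangle$ in its interior. Consider the curves of Definition 2.3 that lie in a fixed large ball. The mixtures of the images of $ds$ under these curves form a weakly compact convex set $\mathcal K$ of probabilities. By the generalized Lebesgue decomposition (Rudin (1980, 9.4.4)), $\mu=\mu_a+\mu_s$. Here $\mu_a\ll\lambda$ for some $\lambda\in\mathcal K$, and $\mu_s$ is carried by a Borel set that is null for every member of $\mathcal K$.

Near a point of tangency to $\tau_j$, a $C^1$ curve is an arc of one of our curves. Hence $\mu_s=0$ by (B) and (D). It remains to partition $A$ so that each of the $v$ densities $d\mu/d\lambda$ is bounded on each part. $\square$

## 3. A trace bound for measures carried by curves.

Let $\mu$ be a measure of mass at most one, and let $\|\cdot\|_2$ be the norm of $L_2(\mu)$. For dyadic $t$, let $\mathcal D_t$ be the set of dyadic cubes of side $t$ and positive measure. Write $f_Q$ for the $\mu$-average of $f$ over $Q$, and put $A_tf=\sum_{Q\in\mathcal D_t}f_QI_Q$. We assume

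$$\#\mathcal D_t\lesssim t^{-m}.\tag{3.1}$$

**3.1. THEOREM.** *Let $(v,\kappa)$ be one of $(0,0)$, $(1,1)$, $(3,2)$, or let $v=2$ and $0<\kappa<2$. There is $\theta=\theta(d,v,\kappa)\in(0,\frac12]$ with the following property.*

*If $\mu$ is $(v,\theta)$-fibred and satisfies (3.1), there is a quadratic form $\mathcal E$ on the bounded Lipschitz functions such that $\mathcal E(f)\ge\|f\|_2^2$, $\sup_{\mathcal F}\mathcal E<\infty$, and the numbers*

$$b_R(Q)=\sup\{|f_Q|:\ \|f\|_2^2+R^2\mathcal E(f)\le1\}$$

*satisfy, for all dyadic $t$ and all $R>0$,*

$$\sum_{Q\in\mathcal D_t}\mu(Q)\,b_R(Q)^2\lesssim t^{-m}(t/R)^\kappa.\tag{3.2}$$

PROOF. We always have $\mu(Q)b_R(Q)^2\le1$. This settles the case $R\le t$, and also the case $v=0$, with $\mathcal E(f)=\|f\|_2^2$. For $R>1$ we have $b_R(Q)^2\le2R^{-2}b_1(Q)^2$. So we may assume that $v\ge1$ and that $R>t$ is dyadic.

Put $w_0=12\sqrt d$, $w=2w_0+4$ and $C_0=4(w+2)$. Let $M\ge C_0$ be a power of two, and let $\theta=1/M$. For $v=2,3$ take $M$ so large that

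$$(C_0/M)^v\le M^{-\kappa'},\qquad\text{where }\kappa'=\kappa\text{ if }v=2,\quad\kappa'=\tfrac52\text{ if }v=3.\tag{3.3}$$

Let $L$ be an upper bound for the $\rho_j$.

*Step 1: the form.* Fix $j$ and $\gamma$. Put $g=\rho_j\circ\gamma$, and let $g_I$ be the Lebesgue mean of $g$ over a dyadic subinterval $I$ of $J_j$. Declare $J_j$ a *stopping interval*. Whenever $S$ is a stopping interval, so are the maximal dyadic $I\subset S$ with $g_I\notin[g_S/2,2g_S]$. We claim that

$$\sum_{S\text{ stopping}}|S|\,g_S\le21L.\tag{3.4}$$

Let $Z_0=g_{J_j}$, and let $Z_i$ be the dyadic martingale of $g$ at its $i$th subsequent stopping time, with $Z_i=g$ if that time is infinite. Then $(Z_i)$ is a bounded martingale on $J_j$, and

$$E\sqrt{Z_i}-E\sqrt{Z_{i+1}}=E\,\frac{(\sqrt{Z_{i+1}}-\sqrt{Z_i})^2}{2\sqrt{Z_i}}I_{[Z_i>0]}.$$

For $x\notin[\frac12,2]$ we have $(\sqrt x-1)^2/2\ge\sqrt x/20$. Summing over $i$ therefore gives $\sum_{S\ne J_j}|S|\sqrt{g_S}\le20\sqrt L$, and (3.4) follows.

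If $g_I>0$, let $f_{\gamma,I}$ be the average of $f\circ\gamma$ over $I$ with weight $g$. For a stopping interval $S$ with $g_S>0$ and $|S|\le\frac12$, write $Q\sim S$ if $Q\in\mathcal D_{2|S|}$ and $\operatorname{dist}(Q,\gamma(S))\le wM|S|$. Define

$$\mathcal E(f)=\|f\|_2^2+\sum_{j\le v}\int\Big[\int_{J_j}|(f\circ\gamma)'|^2ds+\sum_S\frac{g_S}{|S|}\sum_{Q\sim S}|f_{\gamma,S}-f_Q|^2\Big]d\eta_j(\gamma).$$

For each $S$ there are boundedly many $Q\sim S$, and for these $|f_{\gamma,S}-f_Q|\lesssim|S|$ when $f\in\mathcal F$. By (3.4), $\mathcal E$ is bounded on $\mathcal F$.

*Step 2: one move.* Fix $Q\in\mathcal D_t$, $j\le v$, and dyadic numbers $r,r'$ with $t\le r<r'$. Let $u$ be a function with $0\le u\le D$ and $\int u\,d\mu\le1$. Suppose that its support lies within distance $wMr$ of $Q$, and in a slab of width $wr$ orthogonal to $e_j$. We claim that, for all bounded Lipschitz $f$,

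$$\int fu\,d\mu=\int fu'\,d\mu+\sum_{Q^*}c(Q^*)f_{Q^*}+\Delta(f),\tag{3.5}$$

with the following properties:

1. $Q^*$ runs over the strict dyadic ancestors of $Q$ of side at most $r'$, $c(Q^*)\ge0$, and $\int u'd\mu+\sum c(Q^*)=\int u\,d\mu$.
2. $0\le u'\le C_0Dr/r'$, and $u'$ is supported by the points $x+se_j+y$ with $x\in\operatorname{supp}u$, $|s|\le r'$, $|y|\le\theta r'$.
3. $\Delta(f)^2\lesssim Drr'\mathcal E(f)$.

Expand the left side of (3.5) by (2.2). For each $\gamma$, at most $w+2$ dyadic intervals $I_0$ of length $r$ carry a nonzero mass $a(\gamma,I_0)=\int_{I_0}(u\circ\gamma)g\,ds$. Let $S$ be the smallest stopping interval containing $I_0$. If $|S|\ge r'$, let $I$ be the ancestor of $I_0$ of length $r'$. Otherwise let $I=S$. In both cases $g_{I_0}\le4g_I$, so

$$a(\gamma,I_0)\le4Drg_I\le4DrL.\tag{3.6}$$

On $I_0$, replace $f\circ\gamma$ by $f_{\gamma,I}$. The squared difference is at most $r'\int|(f\circ\gamma)'|^2$. The total mass is at most one, so by (3.6) and the Cauchy–Schwarz inequality the error satisfies property 3.

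If $|I|=r'$, the mass $a(\gamma,I_0)$ is now spread over $I$ with density at most $4Dr/r'$ relative to $g\,ds$. By (2.2), these terms add up to $\int fu'd\mu$, with $u'$ as in property 2.

If $|I|<r'$, then $I=S$, and the ancestor $Q^*$ of $Q$ of side $2|S|$ satisfies $Q^*\sim S$. Replace $f_{\gamma,S}$ by $f_{Q^*}$. By (3.6), the square of the resulting error is at most

$$C_0Dr\int\sum_{|S|<r'}g_S\sum_{Q'\sim S}|f_{\gamma,S}-f_{Q'}|^2\,d\eta_j\le C_0Drr'\mathcal E(f).$$

No mass has been lost, so (3.5) is proved.

*Step 3: a recursion.* We show that, for $Q\in\mathcal D_t$,

$$b_R(Q)\le\max_{Q^*}b_R(Q^*)+C\big((t/R)^\kappa/\mu(Q)\big)^{1/2},\tag{3.7}$$

where $Q^*$ runs over the strict ancestors of $Q$ of side at most $R$.

Start with $u=I_Q/\mu(Q)$. After any succession of moves, the coefficients $c(Q^*)$ have total sum at most one. A remaining density $u'\le D'$ contributes at most $\sqrt{D'}\,\|f\|_2$. For $v=1$, a single move with $r=t$ and $r'=R$ therefore gives (3.7).

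For $v=2,3$, put $t_i=M^it$, and let $i_0$ be the last index with $t_{i_0}\le R$. In round $i$, for $0\le i<i_0$, make the moves $j=1,\dots,v$ in turn, with $r=t_i$ and $r'=t_{i+1}$.

To check that these moves are allowed, fix $z\in Q$ and suppose that round $i$ starts with support in $B(z,w_0t_i)$. Each move displaces points by at most $\frac32t_{i+1}$, so the support stays in $B(z,w_0t_{i+1})$ throughout the round. Before move $j$, the other moves of the round have changed $\langle x,e_j\rangle$ by at most $2\theta t_{i+1}=2t_i$. Thus both hypotheses of Step 2 hold.

By (3.3), from the start of round $i$ onwards the density is at most $M^{-\kappa'i}/\mu(Q)$. The final density is thus $\lesssim(t/R)^\kappa/\mu(Q)$. The errors add up to at most a constant times

$$\Big(\frac{\mathcal E(f)}{\mu(Q)}\Big)^{1/2}\,t\sum_{i<i_0}M^{i(1-\kappa'/2)}\lesssim\Big(\frac{(t/R)^\kappa}{\mu(Q)}\Big)^{1/2}R\,\mathcal E(f)^{1/2}.$$

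Indeed, the sum is dominated by its last term when $v=2$, and by its first term when $v=3$. This proves (3.7).

*Step 4: summation.* Let $Q_s(x)$ be the cube of side $s$ containing $x$. Induction on (3.7), starting from cubes of side $R$, gives

$$b_R(Q_t(x))\lesssim\sum_{t\le s\le R}(s/R)^{\kappa/2}\mu(Q_s(x))^{-1/2}\qquad(s\text{ dyadic}).$$

The function $\mu(Q_s(\cdot))^{-1/2}$ has $L_2(\mu)$ norm $(\#\mathcal D_s)^{1/2}\lesssim s^{-m/2}$. Since $m>\kappa$, Minkowski's inequality gives (3.2). $\square$

**3.2. COROLLARY.** *In the situation of Theorem 3.1, let $f_1,\dots,f_l$ be such that $\|f\|_2^2+R^2\mathcal E(f)\le B\sum c_i^2$ for every $f=\sum c_if_i$. Then*

$$\sum_i\|A_tf_i\|_2^2\lesssim Bt^{-m}(t/R)^\kappa.$$

PROOF. By duality, $\sum_i(f_i)_Q^2\le B\,b_R(Q)^2$. Apply (3.2). $\square$

## 4. The law of large numbers: sufficient conditions.

We split the multipliers into classes according to size. Each class gives one part that is estimated by the triangle inequality, and one part that is orthogonal to those of the other classes.

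**4.1. PROPOSITION.** *Suppose that $\mu=P|_K$ satisfies the hypotheses of Theorem 3.1. Then (2.1) holds with $q=2m/(2m-\kappa)$.*

PROOF. It suffices to bound the supremum over a finite set $\mathcal F_0\subset\mathcal F$, with a constant independent of $\mathcal F_0$. Let $H$ be the span of $\mathcal F_0$.

*One class.* Fix $k\in\mathbf Z$ such that $N=N_k=n\Pr\{2^k<|\xi|\le2^{k+1}\}$ is positive. Let $\sigma=\sigma_k$ be $2^{-k-1}$ times the sum of the terms of $S_n$ with $2^k<|\xi_i|\le2^{k+1}$. The expected total variation of $\sigma$ is at most $N$, and $E\sigma(u)^2\le N\|u\|_2^2$.

We claim that for every $\alpha\in(0,1]$ there is a decomposition $\sigma(f)=\mathcal E(h,f)+\tau(f)$ on $H$, where $h\in H$ is a linear function of $\sigma$ and

$$E\sup_{\mathcal F_0}|\tau|\lesssim N^{1/p}\alpha^{\kappa/m},\qquad E\,\mathcal E(h)\lesssim N^{2/p}\alpha^{2\kappa/m-2}.\tag{4.1}$$

If $N\le\alpha^\kappa$, take $h=0$. Otherwise choose a dyadic $t$ within a factor two of $(\alpha^\kappa/N)^{1/m}$. Put $\delta=(m-2)/4$ and $R_s=(s/\alpha)(s/t)^\delta$, and define

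$$\mathcal I(f)=\sum_{t\le s\le1}R_s^{-2}\|f-A_sf\|_2^2\quad(s\text{ dyadic}),\qquad\mathcal G=\mathcal E+\mathcal I.$$

For $f\in\mathcal F$ we have $|f-A_sf|\le\sqrt d\,s$ $\mu$-a.e., so $\mathcal I(f)\lesssim\alpha^2$.

Choose a $\mathcal G$-orthonormal basis $(f_i)$ of $H$ modulo the null space of $\mathcal G$ that is also orthogonal in $L_2(\mu)$. Put $\beta_i=\|f_i\|_2^2\le1$. We estimate $\sum_i\|A_tf_i\|_2^2$ by grouping the indices.

On the span of the $f_i$ with $\beta_i\le2R_t^2$ we have $\|f\|_2^2+R_t^2\mathcal E(f)\le3R_t^2\mathcal G(f)$. By Corollary 3.2, these indices contribute $\lesssim R_t^{2-\kappa}t^{\kappa-m}$.

Every other index satisfies $2R_s^2<\beta_i\le2R_{2s}^2$ for some dyadic $s\ge t$. For such an index, $\|f_i-A_sf_i\|_2^2\le R_s^2<\beta_i/2$, whence

$$\|A_tf_i\|_2^2\le\beta_i\le2\|A_sf_i\|_2^2.$$

On the span of the group belonging to $s$ we have $\|f\|_2^2+R_s^2\mathcal E(f)\lesssim R_s^2\mathcal G(f)$. By Corollary 3.2 at scale $s$, this group contributes $\lesssim R_s^{2-\kappa}s^{\kappa-m}$. Altogether,

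$$\sum_i\|A_tf_i\|_2^2\lesssim\alpha^{\kappa-2}\sum_{s\ge t}s^{2-m}(s/t)^{\delta(2-\kappa)}\lesssim\alpha^{\kappa-2}t^{2-m}\lesssim Nt^2/\alpha^2.$$

Let $h=\sum_i\sigma(A_tf_i)f_i$. Then $\sigma(A_tf)=\mathcal G(h,f)$ on $H$, and $E\,\mathcal G(h)\lesssim(Nt/\alpha)^2$. The remainder is $\tau(f)=\sigma(f-A_tf)+\mathcal I(h,f)$, so

$$E\sup_{\mathcal F_0}|\tau|\lesssim Nt+\alpha\,(E\,\mathcal G(h))^{1/2}\lesssim Nt.$$

Since $Nt\lesssim N^{1/p}\alpha^{\kappa/m}$, this proves (4.1).

*All classes.* By dominated convergence we may assume that only finitely many $N_k$ are nonzero. Put

$$s_k=2^{k+1}N_k^{1/p},\qquad\Lambda=\Big(\sum_k s_k^q\Big)^{1/q}\le2n^{1/p}\|\xi\|_{p,q}.$$

Apply (4.1) with $\alpha_k=(s_k/\Lambda)^{q/2}$. The choice of $q$ gives $\alpha_k^{\kappa/m}=(s_k/\Lambda)^{q-1}$.

For $k\ne l$ we have $E\,\mathcal E(h_k,h_l)=0$, because different classes contain different summands and the signs are independent. Hence

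$$\sum_k2^{k+1}E\sup_{\mathcal F_0}|\tau_k|\lesssim\sum_ks_k(s_k/\Lambda)^{q-1}=\Lambda,$$

$$E\,\mathcal E\Big(\sum_k2^{k+1}h_k\Big)\lesssim\sum_ks_k^2(s_k/\Lambda)^{q-2}=\Lambda^2.$$

Since $\mathcal E$ is bounded on $\mathcal F$, the Cauchy–Schwarz inequality gives $E\sup_{\mathcal F_0}|S_n|\lesssim\Lambda$. $\square$

**4.2. THEOREM.** *Assume that $\liminf_{r\to0}r^{-m}P(B(x,r))>0$ and $\dim V(P,x)\ge v$ for $P$-a.e. $x$. Let $q$ be admissible for $v$. Then for every $\varepsilon>0$ there is a compact set $K\in\mathrm{ML}(P,q)$ with $P(K)>1-\varepsilon$.*

PROOF. We may assume $v\le3$. Choose $\kappa$ as in Theorem 3.1 with $q\le2m/(2m-\kappa)$, and take the corresponding $\theta$.

The sets $\{x:P(B(x,r))\ge r^m/b\text{ for all }r\le1\}$, $b\in\mathbf N$, cover almost all of the space. The restriction of $P$ to each of them satisfies (3.1). By Lemma 2.4 and inner regularity, there are finitely many disjoint compact sets, of total probability greater than $1-\varepsilon$, to each of which Proposition 4.1 applies.

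The quasinorm $\|\xi\|_{p,q}$ decreases in $q$, so (2.1) holds for the union of these sets. Apply Proposition 2.2. $\square$

## 5. Necessity, and the main theorem.

The next lemma removes the part of a gradient that is transversal to $V$, without increasing the Lipschitz constant. Approximations of this kind appear in Bouchitté, Champion and Jimenez (2005) and in Alberti and Marchese (2016). We prove the form that we need.

**5.1. LEMMA.** *Let $\mu$ be a probability on a closed ball $B$, and let $\Pi_x$ be the orthogonal projection on $V(\mu,x)$. Let $f\in C^1(B)$ with $|\nabla f|\le1$, and let $\delta>0$. There is $g\in C^1(B)$ such that*

$$|\nabla g|\le1,\qquad|g-f|\le\delta,\qquad\|\nabla g-\Pi\nabla f\|_{L_2(\mu)}\le\delta.$$

PROOF. Suppose not. By the Hahn–Banach theorem there are $\omega\in L_2(\mu;\mathbf R^d)$ and a number $c$ such that

$$\int\omega\cdot\nabla g\,d\mu\le c<\int\omega\cdot\Pi\nabla f\,d\mu\tag{5.1}$$

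for all $g$ satisfying the first two conditions.

These are convex constraints on $(g,\nabla g)\in C(B)\times C(B;\mathbf R^d)$. They hold strictly for $g=(1-\epsilon)f$ with $\epsilon>0$ small. By convex duality there are a measure $\nu$ and a vector measure $Z$ on $B$ such that

$$\int\omega\cdot\nabla g\,d\mu=\int g\,d\nu+\int\nabla g\cdot dZ\qquad\text{for all }g\in C^1(B),$$

$$\int f\,d\nu+\delta|\nu|(B)+|Z|(B)\le c.$$

Thus $\omega\mu-Z$ has divergence $-\nu$. Write $Z=\zeta\mu+Z_s$ with $Z_s\perp\mu$. By (C), $\omega-\zeta\in V(\mu,x)$ a.e. Therefore

$$\int f\,d\nu=\int(\omega-\zeta)\cdot\Pi\nabla f\,d\mu-\int\nabla f\cdot dZ_s\ge\int\omega\cdot\Pi\nabla f\,d\mu-|Z|(B).$$

This contradicts (5.1). $\square$

By separability of $C^1(B)$, the function $g$ can be chosen measurably in $f$.

**5.2. THEOREM.** *Let $v\in\{0,1,2\}$. Suppose that the set of $x\in K$ with $\dim V(P,x)=v$ and $\limsup_{r\to0}r^{-m}P(B(x,r))<\infty$ has positive probability. If $q$ is not admissible for $v$, then $K\notin\mathrm{ML}(P,q)$.*

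PROOF. By Proposition 2.2 we may assume $q\le p$, and we must disprove (2.1). It is enough to do so for a subset of $K$. By Lusin's theorem and (B), we may thus assume that:

- $K$ is compact and $P(K)>0$;
- $\mu=P(\cdot\mid K)$ satisfies $\mu(B(x,r))\lesssim r^m$ for all $x$ and $r$;
- $\Pi_x$ has rank $v$ and is continuous on $K$.

Let $B$ be a closed ball containing $K$ in its interior.

*Bumps.* Fix a large $R$. Put $e(R)=1/R$ if $v\le1$, and $e(R)=1/\log R$ if $v=2$. Choose $C^1$ functions $\chi,\chi_1:[0,\infty)\to[0,1]$ that equal $1$ on $[0,\frac12]$. Let $\chi_1$ be independent of $R$ and vanish on $[1,\infty)$. Let $\chi$ vanish on $[R,\infty)$, with

$$|\chi'(u)|\lesssim\frac1R\quad(v\le1),\qquad|\chi'(u)|\lesssim\frac1{(1+u)\log R}\quad(v=2).$$

For $z\in K$ and $r>0$ define

$$\psi_z(x)=c_0r\,\chi\big(|\Pi_z(x-z)|/r\big)\,\chi_1\big(|(I-\Pi_z)(x-z)|/r\big),$$

where the constant $c_0\in(0,1]$ is chosen so that $|\nabla\psi_z|\le\frac12$. For $u\ge1$, covering by $O(u^v)$ balls of radius $r$ gives

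$$\mu\{x:|\Pi_z(x-z)|\le ur,\ |(I-\Pi_z)(x-z)|\le3r\}\lesssim u^vr^m.\tag{5.2}$$

Summing over dyadic ranges of $u$, we get $\int|\Pi_z\nabla\psi_z|^2d\mu\lesssim e(R)r^m$. Since $\Pi$ is uniformly continuous, for all sufficiently small $r$ (depending on $R$) we have

$$\int|\Pi_x\nabla\psi_z(x)|^2d\mu(x)\lesssim e(R)r^m,\qquad z\in K.\tag{5.3}$$

For small $r$, the supports of $\psi_z$ and $\psi_{z'}$ can meet only if $z'$ lies in the set in (5.2) with $u=3R$. Take $N=\lfloor c_1R^{-v}r^{-m}\rfloor$ independent points with law $\mu$, where $c_1$ is a small constant. Then the support of the bump at a given one of them meets the support of another with probability at most $\frac14$.

*Construction.* Let $G=\lfloor c_2R^v/e(R)\rfloor$, with $c_2$ a small constant. We construct random functions $f_0=0,f_1,\dots,f_G$ in $C^1(B)$ with

$$|\nabla f_k|\le1,\qquad\Phi_k:=E\int|\nabla f_k|^2d\mu\le\frac k{32G}.\tag{5.4}$$

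At stage $k$ choose a small nonrandom $r_k$, and let $N_k$ be the corresponding $N$. Draw new independent points $Z_{ki}$ with law $\mu$, and new signs $\varepsilon_{ki}$, for $i\le N_k$. *Accept* the index $i$ if the support of $\psi_{Z_{ki}}$ meets no other support of this stage, and $|\nabla f_{k-1}|\le\frac12$ on it.

By (5.4), $\Pr\{|\nabla f_{k-1}(Z_{ki})|\ge\frac12\}\le\frac18$. Since $\nabla f_{k-1}$ is continuous, each index is accepted with probability at least $\frac12$ if $r_k$ is small enough. Acceptance is independent of the new signs. Put

$$\tilde f_k=f_{k-1}+\sum_{i\text{ accepted}}\varepsilon_{ki}\psi_{Z_{ki}}.$$

Then $|\nabla\tilde f_k|\le1$. Obtain $f_k$ from $\tilde f_k$ by Lemma 5.1, with tolerance $\delta_k\le\min\{c_0r_k/100,\ 1/(128G)\}$. Independence of the signs and (5.3) give

$$\Phi_k\le E\int|\Pi\nabla\tilde f_k|^2d\mu+2\delta_k\le\Phi_{k-1}+CR^{-v}e(R)+2\delta_k.$$

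This proves (5.4) if $Cc_2\le\frac1{64}$.

We also take the $r_k$ so small that $r_1\le\frac12$, $r_{k+1}\le c_0r_k/100$, $N_1\ge8$ and $N_{k+1}\ge8N_k$. Then $|f_G-\tilde f_k|\le c_0r_k/8$, and $f_G$ extends to a member of $\mathcal F$.

*The lower bound.* Let $\sigma_k=N_k^{-1/p}\sum_i\varepsilon_{ki}\delta_{Z_{ki}}$. Its total variation is at most $N_k^{1/m}$, and $E\sigma_k(\tilde f_k)\ge\frac12c_0r_kN_k^{1/m}$. Hence $E\sigma_k(f_G)\gtrsim R^{-v/m}$, and

$$E\Big\|\sum_{k\le G}\sigma_k\Big\|\gtrsim GR^{-v/m}.\tag{5.5}$$

For $n$ large, let $\xi$ be symmetric, with $|\xi|=N_k^{-1/p}$ with probability $2N_k/(nP(K))$ for $k\le G$, and $\xi=0$ otherwise. Since the $N_k$ grow geometrically, $n^{1/p}\|\xi\|_{p,q}\lesssim G^{1/q}$.

By Chebyshev's inequality, with probability at least $1-\sum_k2/N_k\ge\frac12$ there are, for every $k$, at least $N_k$ indices $i\le n$ with $|\xi_i|=N_k^{-1/p}$ and $X_i\in K$. Condition on the $|\xi_i|$ and the $I_K(X_i)$, and delete the surplus terms. Then (5.5) gives

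$$\frac{E\|S_n\|}{n^{1/p}\|\xi\|_{p,q}}\gtrsim G^{1-1/q}R^{-v/m}.$$

Up to constants, the right side equals:

- $R^{1-1/q}$ if $v=0$;
- $R^{2(1-1/q)-1/m}$ if $v=1$;
- $(\log R)^{1/m}$ if $v=2$ and $q=p$.

In each case it tends to infinity with $R$ when $q$ is not admissible. $\square$

We can now state the main result.

**5.3. THEOREM.** *Let $m>2$, $p=m/(m-1)$ and $1\le q<\infty$. Let $P$ be an $m$-dimensional probability on $\mathbf R^d$, and let $v=\operatorname{ess\,inf}\dim V(P,x)$. The following are equivalent.*

(i) *For every $\varepsilon>0$ there is a compact set $K$ with $P(K)>1-\varepsilon$ such that, for every symmetric $\xi\in L_{p,q}$,*

$$\sup_n\,n^{-1/p}\Big\|\sum_{i=1}^n\xi_iI_K(X_i)\delta_{X_i}\Big\|<\infty\quad\text{a.s.}$$

(ii) *Either $v=0$ and $q=1$, or $v=1$ and $q\le2m/(2m-1)$, or $v=2$ and $q<p$, or $v\ge3$ and $q\le p$.*

PROOF. Theorem 4.2 shows that (ii) implies (i). For the converse, when $\varepsilon$ is small, $K$ meets $\{\dim V=v\}$ in a set of positive probability. Apply Theorem 5.2 if $v\le2$, and Proposition 2.2 if $v\ge3$. $\square$

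## 6. Applications and examples: rectifiability, infinitely divisible limits.

(a) *Rectifiability.* A $3$-dimensional law is *rectifiable* if it is carried by countably many Lipschitz images of $\mathbf R^3$. We use two known theorems.

- The Besicovitch–Federer theorem (Mattila (1995, Chapter 18)): a purely $3$-unrectifiable compact set of finite $\mathcal H^3$ measure has null projection on almost every $3$-plane.
- The converse to Rademacher's theorem (De Philippis and Rindler (2016)): if every Lipschitz function on $\mathbf R^3$ is differentiable a.e. for a finite measure, that measure is absolutely continuous.

**6.1. COROLLARY.** *Let $P$ be $m$-dimensional, and consider condition* (i) *of Theorem 5.3 with $q=p$, that is, under the sole assumption $E|\xi|^p<\infty$. If $2<m<3$, it never holds. If $m=3$, it holds if and only if $P$ is rectifiable.*

PROOF. By Theorem 5.3, the condition means that $v\ge3$.

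Let $m=3$ and let $P$ be rectifiable. By (1.1), $P\ll\mathcal H^3$. Lipschitz functions are differentiable a.e. along the tangent planes, so $v\ge3$ by (A).

Conversely, suppose that $v\ge3$, and that either $m<3$, or $m=3$ and $P$ is not rectifiable. By (1.1), $P$ is carried by a set of $\sigma$-finite $\mathcal H^m$ measure. So there is a compact, purely $3$-unrectifiable set $F$ with $P(F)>0$ and $\mathcal H^3(F)<\infty$.

By the Besicovitch–Federer theorem and Fubini's theorem, there is a projection $\pi$ on a $3$-plane such that $\pi(F)$ is null and $\pi$ maps $V(P,x)$ onto that plane for $P$-a.e. $x$. Applying (A) to $g\circ\pi$ shows that every Lipschitz function $g$ on the plane is differentiable a.e. for the image of $P|_F$. This image is therefore absolutely continuous. It is also nonzero and carried by the null set $\pi(F)$, which is a contradiction. $\square$

(b) *Limits without Gaussian component.* Since (2.1) is uniform in $\xi$, it applies to triangular arrays.

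**6.2. COROLLARY.** *Let $P$, $q$ and $K$ be as in Theorem 4.2. Let $\{\xi_{nj}:j\le n\}$ be symmetric, i.i.d. within rows, and independent of the $X_j$. Assume:*

(i) *$n\Pr\{|\xi_{n1}|>t\}\to\nu\{|u|>t\}$ at the continuity points $t>0$, for a symmetric Lévy measure $\nu$ on $\mathbf R$;*

(ii) *the function $h(t)=\sup_nn\Pr\{|\xi_{n1}|>t\}$ satisfies $\sum_{k\le0}(2^kh(2^k)^{1/p})^q<\infty$.*

*Then $\sum_{j\le n}\xi_{nj}I_K(X_j)\delta_{X_j}$ converges in law in $l^\infty(\mathcal F)$ to a Radon infinitely divisible measure without Gaussian component.*

PROOF. By Andersen, Giné and Zinn (1988, Corollary 2.3), convergence to a Radon limit follows from three properties.

First, the finite dimensional distributions must converge. Condition (ii) gives $h(t)=O(t^{-p})$ near zero, so the truncated second moments are uniformly small. The classical theorem then gives convergence, with no Gaussian part.

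Second, the sums of the row laws must be tight outside each neighborhood of zero. This follows from (i), the finiteness of $h$, and the compactness of $\{\delta_x:x\in K\}$.

Third, the sum of the terms with $|\xi_{nj}|\le\delta$ must tend to zero in probability as $\delta\to0$, uniformly in $n$. By (2.1), its expected norm is at most

$$C\Big(\sum_{2^k<\delta}\big(2^kh(2^k)^{1/p}\big)^q\Big)^{1/q},$$

which tends to zero. $\square$

(c) *Examples.*

**6.3. EXAMPLE.** Let $v$ and $l$ be integers with $0\le v<m$ and $l>m-v$. Let $P$ be the product of Lebesgue measure on $[0,1]^v$ and $l$ copies of the natural measure on a self-similar Cantor subset of $[0,1]$ of dimension $(m-v)/l$. Then $P(B(x,r))\asymp r^m$ on the support, for $r\le1$.

We have $V(P,x)=\mathbf R^v\times\{0\}$. The inclusion $\supset$ follows from (A) and Fubini's theorem. The inclusion $\subset$ follows from (D), because a $C^1$ function of one variable has derivative zero a.e. on the inverse image of a null set.

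This law is $(v,\theta)$-fibred for every $\theta$, so Proposition 4.1 applies without an exceptional set. Thus $\mathbf R^{v+l}\in\mathrm{ML}(P,q)$ exactly when $q$ is admissible for $v$. For any fixed $m>3$, all four cases occur among laws whose balls have comparable masses.

**6.4. REMARK.** An exceptional set is needed in general, even for rectifiable laws. Let $m=3$ and $q=\frac32$, and let $P_0$ be the law of Example 6.3 with $v=0$ and $l=4$. Fix a point $y$ outside its support.

For each $j\ge1$, apply Theorem 5.2 to $2^{-j}P_0+(1-2^{-j})\delta_y$, with $K=\operatorname{supp}P_0$. This gives a sample size and a multiplier that violate (2.1) with $C=j$. The violation persists if $P_0$ is replaced by a sufficiently close finite mixture $P_j$ of uniform laws on three-dimensional discs, and $K$ by the support of $P_j$.

The law $P=\sum_j2^{-j}P_j$ is $3$-dimensional and rectifiable. Deleting the terms not drawn from $P_j$ shows that (2.1) fails for $P$ and $K=\mathbf R^4$, whatever the value of $C$.
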